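# A Square-Root Law for LoRA: Matching the Whole Trajectory of Full Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-guided initialization aligns the final predictions of LoRA with those of full fine-tuning, for one layer, one set of labels and a Kronecker-factored curvature. We determine the rank needed to reproduce the entire training trajectory, over all layers, for all labels at once and for arbitrary curvature. In the neural tangent kernel (NTK) regime, LoRA with one extra projection approximates the kernel of full fine-tuning to relative spectral error $\varepsilon$ with layer ranks satisfying
$$\textstyle\sum_k r_k^2=O(N_\lambda/\varepsilon^2),$$
where $N_\lambda$ is the effective dimension of the kernel. The bound has no logarithmic factor and does not depend on the width or on the number of layers. It is optimal up to a constant, and for $1\times1$ layers it is the linear-size sparsification theorem of Batson, Spielman and Srivastava. As a consequence, a single initialization tracks full fine-tuning for every smooth convex loss, including cross-entropy. Without the projection, the required rank can be linear in the number of samples, whatever the initialization.

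## 1 Introduction

LoRA [1] is meant to be a cheap substitute for full fine-tuning (FFT), and many initializations have been designed to make the substitution more faithful. LoRA-GA and LoRA-One [2, 3] align the first parameter update. Zheng and Proutiere [4] argue that the alignment should be measured on the model outputs. In the NTK regime, they find the initialization whose final squared-loss predictions are closest to those of FFT.

Their solution concerns one layer and one label vector. It assumes that the Gauss–Newton matrix is exactly a Kronecker product (K-FAC [5]), and it treats cross-entropy through a quadratic surrogate. Moreover, two methods that both interpolate the data have the same final training predictions, even if they disagree at every practical stopping time. We therefore ask: *how much rank does LoRA need in order to make the same predictions as full fine-tuning throughout training, when nothing is assumed about the curvature?*

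We answer this question in the linearized model of [4]. Our contributions are as follows.

(a) We prove a square-root law (Theorem 4.2). Once a redundancy between the two LoRA factors is removed, a total squared rank of $O(N_\lambda/\varepsilon^2)$ suffices to approximate the full NTK spectrally. The layers share this budget, so with $p$ adapted matrices the root-mean-square rank is $O(\sqrt{N_\lambda/p}/\varepsilon)$. The same adapters track FFT for all labels and all smooth convex losses (Corollary 4.3).

(b) We prove a matching lower bound (Theorem 4.4), which also covers Kronecker-preconditioned variants of LoRA. We then show that the redundancy has to be removed (Theorem 4.5). On an explicit problem with $N$ outputs, standard LoRA needs rank $\Omega(N)$ under every initialization, whereas our parameterization is exact at rank two.

(c) The logarithm-free bound is an existence result. We also analyze a polynomial-time initialization that loses one logarithmic factor and comes with an explicit rank allocation rule (Theorem 5.1). This addresses the question, raised in [4], of selecting ranks from the NTK spectrum.

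**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean norm of a vector, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The space of symmetric $s\times s$ matrices is $\mathbb S^s$. The relation $\pm E\preceq F$ means $-F\preceq E\preceq F$, and $\dagger$ denotes the pseudo-inverse. Vectorization stacks columns, so $\operatorname{vec}(QGP)=(P\otimes Q)\operatorname{vec}(G)$ for symmetric $P$.

## 2 Related work

**Low-rank adaptation.** Besides [2–4], recent initializations use several gradients [6] or Kronecker-factored curvature [7]. Other methods change the learning rates [8] or precondition the factor gradients [9, 10].

Two results are closest to ours. Malladi et al. [11] show that a random initialization approximately preserves the entries of the NTK. This does not control the small eigenvalues, which govern late training. Jang, Lee and Ryu [12] show that rank of order $\sqrt N$ suffices to reach a global minimizer of a regularized objective, in the spirit of the Barvinok–Pataki bound [13, 14]. That result concerns one optimization problem and does not compare trajectories. Applied to all the entries of the kernel, the Barvinok–Pataki bound gives only rank $N$.

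**Sketching and sparsification.** Our notion of kernel approximation is the usual one for random features [15]. Amsel et al. [16] obtain a square-root gain from two-sided matrix–vector products in structured matrix approximation. Treating a dominant subspace exactly and sketching the rest is the idea behind Hutch++ [17]. Song and Zhang [18] use a device of this kind to compress Gram matrices to square-root width, up to logarithms, in semidefinite programming. We use the same device and do not claim it as new.

Batson, Spielman and Srivastava [19] removed the logarithm from spectral sparsification with scalar weights; see also [20]. Theorem 4.2 is a version with matrix weights, in which a weight of rank $r$ costs $r^2$. Its proof follows the scheme of repeated partial coloring of Reis and Rothvoss [21], with operator-norm balls in place of the cube.

**Matrix discrepancy.** The Matrix Spencer conjecture was recently proved by Akbas and Sra [22] and by Kathuria [23]. Our Lemma C.1 is a partial coloring statement of the same family. Its potential is adapted from Kathuria's, which combines Lehner's formula [24] with an adjustable covariance. We need a form that holds for general convex sets and does not depend on the matrix dimension, so we prove it in full.

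## 3 Model and objective

We adapt $p$ weight matrices $W_k\in\mathbb R^{m_k\times d_k}$ and observe $N$ scalar outputs, such as all the logits on the training set. Unlabeled test inputs may be included, as outputs on which the loss does not depend.

Let $G_{k,i}$ be the gradient of output $i$ with respect to $W_k$ at the pretrained model, and let $J_k$ have rows $\operatorname{vec}(G_{k,i})^\top$. The gradients are arbitrary, so weight sharing and cross-token interactions are covered. As in [4], we work in the NTK regime, where the outputs are
$$f_0+\sum_kJ_k\operatorname{vec}(\Delta W_k).$$
The kernel is $K=\sum_kJ_kJ_k^\top$. For $\lambda\ge0$, its *effective dimension* is
$$N_\lambda=\operatorname{tr}\big(K(K+\lambda I)^\dagger\big)\le\min\{N,\ \operatorname{tr}(K)/\lambda\}.$$

### 3.1 Linearized LoRA and its gauge

Fix initial factors $A_k\in\mathbb R^{r_k\times d_k}$ and $B_k\in\mathbb R^{m_k\times r_k}$. Rank $r_k=0$ means that the layer is frozen. The linearized LoRA model of [4], with the scaling absorbed into the factors, is
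$$\Delta W_k=B_k\Delta A_k+\Delta B_kA_k. \tag{1}$$
Updates of the form $B_kXA_k$ are represented twice in (1). We remove this redundancy with a gauge condition of the kind used in dynamical low-rank approximation [25].

**Definition 3.1.** *Gauge-fixed LoRA* is the parameterization
$$\Delta W_k=B_k\Delta A_k+(I-\Pi_k)\Delta B_kA_k, \tag{2}$$
where $\Pi_k=B_kB_k^\top$ is required to be an orthogonal projection.

For given factors, (1) and (2) have the same number of trainable parameters and represent the same updates, all of rank at most $2r_k$. Their dynamics differ. Under gradient flow on a loss $\mathcal L$ from zero increments, the outputs $f_t$ of FFT and $g_t$ of LoRA satisfy $g_0=f_0$ and
$$\dot f_t=-K\nabla\mathcal L(f_t),\qquad \dot g_t=-\hat K\nabla\mathcal L(g_t),\qquad \hat K=\sum_kJ_kM_kJ_k^\top, \tag{3}$$
where
$$M_k=\begin{cases}A_k^\top A_k\otimes I+I\otimes B_kB_k^\top&\text{for (1)},\\ A_k^\top A_k\otimes(I-\Pi_k)+I\otimes\Pi_k&\text{for (2)}.\end{cases}$$

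### 3.2 Objective: the trajectory alignment problem

We want one initialization for which $g_t$ stays close to $f_t$, whatever the labels and the loss. We express this as a property of the kernel.

**Definition 3.2.** A kernel $\hat K\succeq0$ is an *$(\varepsilon,\lambda)$-match* if
$$\pm(\hat K-K)\preceq\varepsilon(K+\lambda I).$$

The trajectory alignment problem is to obtain such a match with the smallest possible ranks.

## 4 Solving the trajectory alignment problem

### 4.1 From kernels to trajectories

The next proposition justifies Definition 3.2. It shows that $1/\lambda$ plays the role of a time horizon.

**Proposition 4.1.** *Let $\hat K$ be an $(\varepsilon,\lambda)$-match with $\varepsilon\le1/2$.*

*(i) For $\mathcal L(f)=\frac12\|f-y\|_2^2$, every $y$ and every $t\ge0$,*
$$\|f_t-g_t\|_2\le\varepsilon(1+e^{\lambda t})\|y-f_0\|_2.$$

*(ii) Let $\mathcal L\ge0$ be convex with $\beta$-Lipschitz gradient. For every $T>0$ with $\beta\lambda T\le1$,*
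$$\frac1T\int_0^T\big\langle f_t-g_t,\ \nabla\mathcal L(f_t)-\nabla\mathcal L(g_t)\big\rangle\,dt\le45\,\varepsilon^2\mathcal L(f_0), \tag{4}$$
*and for every output $i$,*
$$|f_T(i)-g_T(i)|\le7\varepsilon\sqrt{(K_{ii}+\lambda)\,T\,\mathcal L(f_0)}. \tag{5}$$

*Conversely, suppose that $K=I$ and $\varepsilon\le1/10$. If a kernel $\hat K$ gives $\|f_1-g_1\|_2\le\varepsilon\|y-f_0\|_2$ for all $y$ under the squared loss, then it is a $(4\varepsilon,0)$-match.*

For cross-entropy, the integrand in (4) is exactly the symmetrized Kullback–Leibler divergence between the two predictive distributions, summed over the examples. Bound (5) also applies to the test outputs included in $K$. It should be compared with the bound $\sqrt{K_{ii}T\mathcal L(f_0)}$ on how far FFT itself moves output $i$.

### 4.2 The square-root law

**Theorem 4.2.** *There is a universal constant $C$ such that, for all gradients $(G_{k,i})$, all $\lambda\ge0$ and all $\varepsilon\in(0,1]$, gauge-fixed LoRA has an initialization whose kernel is an $(\varepsilon,\lambda)$-match and whose ranks satisfy*
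$$\sum_{k=1}^pr_k^2\le C\,\frac{N_\lambda}{\varepsilon^2}.$$

Taking $\lambda=0$ or $\lambda=1/(\beta T)$ in Proposition 4.1 gives the answer to our question.

**Corollary 4.3.** *Let $\varepsilon\le1/2$.*

*(i) There is an initialization with $\sum_kr_k^2\le CN/\varepsilon^2$ such that, for the squared loss and all labels,*
$$\sup_{t\ge0}\|f_t-g_t\|_2\le2\varepsilon\|y-f_0\|_2.$$

*(ii) Given $\beta$ and $T$, there is an initialization with*
$$\sum_kr_k^2\le C\min\{N,\ \beta T\operatorname{tr}K\}/\varepsilon^2$$
*such that (4) and (5) hold, with $\lambda=1/(\beta T)$, for every nonnegative convex $\beta$-smooth loss.*

In case (i), $K$ and $\hat K$ have the same range, so the prediction alignment error of [4] is zero for all labels. In case (ii), a squared or cross-entropy loss averaged over $n$ examples has $\beta=1/n$. The rank then depends only on the accuracy, the training time and the mean squared gradient norm $\operatorname{tr}(K)/n$.

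**Where the square root comes from.** Whiten the gradients jointly across layers, by setting $R=((K+\lambda I)^\dagger)^{1/2}$ and $\tilde G_{k,i}=\sum_jR_{ij}G_{k,j}$. Define
$$T_k=\sum_i\tilde G_{k,i}\tilde G_{k,i}^\top,\qquad\tau_k=\operatorname{tr}T_k,\qquad\text{so that}\quad\sum_k\tau_k=N_\lambda. \tag{6}$$
Let $B_k$ span the top $r_k$ eigenvectors of $T_k$. These output directions are then trained exactly, and the remaining eigenvalues are at most $\tau_k/r_k$. The factor $A_k$ approximates what is left by an average over $r_k$ input directions. The relative variance of this average is at most of order $\tau_k/r_k^2$, which suggests $r_k\approx\sqrt{\tau_k}/\varepsilon$. To avoid logarithms and to discard unimportant layers, the proof replaces the random average by a gradual rank reduction carried out in all layers together.

**Relation to spectral sparsification.** Suppose that all layers are $1\times1$. Then $K=\sum_kv_kv_k^\top$ for arbitrary vectors $v_k$, and $\hat K=\sum_kM_kv_kv_k^\top$ with scalars $M_k\ge0$. Theorem 4.2 says that $O(N/\varepsilon^2)$ nonzero weights suffice. Up to the constant, this is the existence theorem of [19].

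### 4.3 Optimality

Consider all preconditioners of the form
$$M=P\otimes Q'+P'\otimes Q,\qquad P,P',Q,Q'\succeq0,\qquad\operatorname{rank}P,\ \operatorname{rank}Q\le r. \tag{7}$$
This class contains (1) and (2). It also allows any fixed Kronecker preconditioner on each of the two trainable factors.

**Theorem 4.4.** *There are constants $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and $\sqrt{(\log N)/N}\le\varepsilon\le c$, there is a single-layer Jacobian $J$ with $K=I_N$ such that every $M$ of the form (7) with $\|JMJ^\top-I\|\le\varepsilon$ has*
$$r\ge c\sqrt N/\varepsilon.$$

Placing $p$ copies of this layer on disjoint sets of outputs shows that Theorem 4.2 is tight for every number of layers. By the converse in Proposition 4.1, the lower bound also applies to the trajectories in Corollary 4.3(i).

The range of $\varepsilon$ is nearly the largest possible. By the Barvinok–Pataki bound, rank $N$ gives an exact match for one layer, so the conclusion fails when $\varepsilon\ll N^{-1/2}$.

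### 4.4 Why the gauge must be fixed

Say that $M$ is *additive of rank $r$* if there are $P,Q\succeq0$ of rank at most $r$ with
$$P\otimes I\preceq M,\qquad I\otimes Q\preceq M,\qquad M\preceq P\otimes I+I\otimes Q.$$
Standard LoRA (1) is additive for every initialization, scaling and pair of learning rates. So is every positive multiple of the orthogonal projection onto the updates (1), the projection that underlies LoRA-Pro [10].

**Theorem 4.5.** *For every $N$ divisible by 3, there is a single layer with rank-one gradients and $K=I_N$ such that:*

*(i) gauge-fixed LoRA of rank 2 achieves $\hat K=K$;*

*(ii) every additive $M$ of rank $r$ gives $\lambda_{\min}(\hat K)\le(6r/N)\,\lambda_{\max}(\hat K)$. If $r\le N/24$, then $\|f_1-g_1\|_2\ge\|y-f_0\|_2/5$ for some labels $y\ne f_0$ under the squared loss.*

Both lower bounds concern guarantees that hold for all labels. They do not restrict an initialization tuned to one label vector, such as that of [4].

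## 5 A randomized initialization algorithm

The following procedure takes parameters $\lambda\ge0$ and $\delta\in(0,1]$ and uses no labels.

1. Compute $T_k$ and $\tau_k$ from (6).
2. Set $r_k=\min\{m_k,\lceil\sqrt{\tau_k}/\delta\rceil\}$.
3. Let the columns of $B_k$ be the top $r_k$ orthonormal eigenvectors of $T_k$.
4. Draw all entries of the matrices $A_k$ independently, from $\mathcal N(0,1/r_k)$ in layer $k$.
5. Train with the parameterization (2).

**Theorem 5.1.** *Let $\Lambda=2+4\log(N+\sum_km_k)$. The kernel produced by this procedure satisfies*
$$\mathbb E\|R(\hat K-K)R\|\le3\Lambda\delta.$$
*In particular, with $\delta=\varepsilon/(30\Lambda)$, it is an $(\varepsilon,\lambda)$-match with probability at least $0.9$.*

Each layer thus receives a rank proportional to the square root of its share of the effective dimension. For one layer satisfying the K-FAC identity $J^\top J=S\otimes T$, and for $\lambda>0$, the matrix in (6) equals $\sum_as_aT(s_aT+\lambda I)^{-1}$, where the $s_a$ are the eigenvalues of $S$. Step 3 then selects the leading eigenvectors of the K-FAC factor $T$.

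## 6 Conclusion

In the NTK regime, the worst-case cost of reproducing full fine-tuning is a total squared rank of order $N_\lambda/\varepsilon^2$. No structure of the curvature is needed, provided that the gauge is fixed.

Our results concern gradient flow on the linearized model. They do not cover feature learning or adaptive optimizers, and we report no experiments. The constant in our proof of Theorem 4.2 is far too large for practical use. Obtaining a small constant, and approximating (6) cheaply at scale, are natural next steps.

## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[2] S. Wang, L. Yu, J. Li. LoRA-GA: Low-rank adaptation with gradient approximation. NeurIPS, 2024.

[3] Y. Zhang, F. Liu, Y. Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. ICML, 2025.

[4] F. Zheng, A. Proutiere. Curvature-guided LoRA: Matching full fine-tuning in function space. arXiv:2603.29824, 2026.

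[5] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

[6] H. He, X. Fan. LoRA-GA²: Low rank adaptation with multi-step gradient adaptive alignment. arXiv:2608.19800, 2026.

[7] T. Kim, E. Park. TaRA: Training-aware low-rank adaptation initialization. arXiv:2609.02639, 2026.

[8] S. Hayou, N. Ghosh, B. Yu. LoRA+: Efficient low rank adaptation of large models. ICML, 2024.

[9] F. Zhang, M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. ICML, 2024.

[10] Z. Wang, J. Liang, R. He, Z. Wang, T. Tan. LoRA-Pro: Are low-rank adapters properly optimized? ICLR, 2025.

[11] S. Malladi, A. Wettig, D. Yu, D. Chen, S. Arora. A kernel-based view of language model fine-tuning. ICML, 2023.

[12] U. Jang, J. D. Lee, E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. ICML, 2024.

[13] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom., 1995.

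[14] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.

[15] H. Avron et al. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. ICML, 2017.

[16] N. Amsel et al. Query efficient structured matrix learning. arXiv:2507.19290, 2025.

[17] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.

[18] Z. Song, R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[19] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[20] M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. arXiv:1107.0088, 2011.

[21] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.

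[22] E. Akbas, S. Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816, 2026.

[23] T. Kathuria. A walk from free probability to matrix discrepancy I: Matrix Spencer. arXiv:2609.18914, 2026.

[24] F. Lehner. Computing norms of free operators with matrix coefficients. Amer. J. Math., 1999.

[25] O. Koch, C. Lubich. Dynamical low-rank approximation. SIAM J. Matrix Anal. Appl., 2007.

[26] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

## A Additional notation

Suppose that $\Pi_k$ projects onto a leading eigenspace of $T_k$, and put $H_{k,i}=(I-\Pi_k)\tilde G_{k,i}$. For $P\in\mathbb R^{d_k\times d_k}$, define
$$\Phi_k(P)=\big(\operatorname{tr}(H_{k,i}PH_{k,j}^\top)\big)_{i,j\le N},\qquad\Psi_k(P)=\sum_iH_{k,i}PH_{k,i}^\top,$$
$$t_k(P)=\operatorname{tr}\Phi_k(P)=\operatorname{tr}\Psi_k(P).$$
For $a\in\mathbb R^{d_k}$, let $F_k(a)\in\mathbb R^{N\times m_k}$ have rows $(H_{k,i}a)^\top$. Then
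$$\Phi_k(ab^\top)=F_k(a)F_k(b)^\top,\qquad\Psi_k(ab^\top)=F_k(a)^\top F_k(b). \tag{8}$$
In particular, both maps preserve positive semidefiniteness. Since $RKR\preceq I$ and $\Psi_k(I)=(I-\Pi_k)T_k(I-\Pi_k)$, we have
$$\sum_k\Phi_k(I)\preceq I,\qquad t_k(I)\le\tau_k,\qquad\|\Psi_k(I)\|\le\frac{\tau_k}{1+\operatorname{rank}\Pi_k}. \tag{9}$$

For gauge-fixed LoRA with $P_k=A_k^\top A_k$, we have $M_k-I=(P_k-I)\otimes(I-\Pi_k)$. Therefore
$$R(\hat K-K)R=\sum_k\Phi_k(P_k-I). \tag{10}$$
The range of $\hat K$ lies in that of $K$. So $\hat K$ is an $(\varepsilon,\lambda)$-match whenever (10) has norm at most $\varepsilon$, including when $\lambda=0$.

## B Proof of Proposition 4.1

**(i)** By (3), $f_t-g_t=(e^{-t\hat K}-e^{-tK})(y-f_0)$. For complex $z$ with $|z|\le1/\varepsilon$, let $K(z)=K+z(\hat K-K)$. The Hermitian part of $K(z)$ is at least $-\lambda I$, so $\|e^{-tK(z)}\|\le e^{\lambda t}$.

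The holomorphic function $z\mapsto e^{-tK(z)}-e^{-tK}$ vanishes at $0$ and has norm at most $1+e^{\lambda t}$ on this disc. Apply the Schwarz lemma to its bilinear forms on unit vectors. Its norm at $z=1$ is then at most $\varepsilon(1+e^{\lambda t})$.

**(ii)** We may assume $\lambda>0$, since a match for $\lambda=0$ is a match for every positive $\lambda$, and we can pass to the limit. Put $K_\lambda=K+\lambda I$ and
$$v=f_t-g_t,\qquad\zeta=\nabla\mathcal L(f_t)-\nabla\mathcal L(g_t),$$
$$\phi=v^\top K_\lambda^{-1}v,\qquad\psi=\langle v,\zeta\rangle,\qquad\gamma^2=\nabla\mathcal L(g_t)^\top K_\lambda\nabla\mathcal L(g_t).$$
We have $\dot v=-K\zeta+(\hat K-K)\nabla\mathcal L(g_t)$, and hence
$$\tfrac12\dot\phi\le-\psi+\lambda\langle K_\lambda^{-1}v,\zeta\rangle+\varepsilon\gamma\sqrt\phi.$$
Convexity and smoothness give $\|\zeta\|_2^2\le\beta\psi$. Also $\lambda\|K_\lambda^{-1}v\|_2\le\sqrt{\lambda\phi}$. The middle term is therefore at most $(\psi+\beta\lambda\phi)/2$. The last term is at most $(\phi/T+\varepsilon^2T\gamma^2)/2$. Since $\beta\lambda\le1/T$,
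$$\dot\phi+\psi\le2\phi/T+\varepsilon^2T\gamma^2.$$

Next, $K_\lambda\preceq2(\hat K+\lambda I)$, and $\|\nabla\mathcal L(g_t)\|_2^2\le2\beta\mathcal L(g_t)\le2\beta\mathcal L(f_0)$. Thus
$$\int_0^T\gamma^2dt\le2\big(\mathcal L(f_0)-\mathcal L(g_T)\big)+4\beta\lambda T\mathcal L(f_0)\le6\mathcal L(f_0).$$
Grönwall's inequality, applied to $\phi(t)+\int_0^t\psi$, gives
$$\phi(T)+\int_0^T\psi\,dt\le6e^2\varepsilon^2T\mathcal L(f_0)\le45\,\varepsilon^2T\mathcal L(f_0).$$
This proves (4). Bound (5) follows from $v_i^2\le(K_{ii}+\lambda)\phi$.

**Converse.** Each eigenvalue $\mu$ of $\hat K$ satisfies $|e^{-\mu}-e^{-1}|\le\varepsilon$. Between $1$ and $\mu$, the function $e^{-x}$ is at least $e^{-1}-1/10>1/4$. The mean value theorem gives $|\mu-1|\le4\varepsilon$. ∎

## C Proof of Theorem 4.2

We first prove two lemmas, and then use them to reduce the ranks in rounds.

### C.1 A partial coloring lemma

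Let $\mathcal B$ be a convex set and let $x\in\mathcal B$. A linear subspace $\mathcal F$ is *free at $x$* if, for every $y\in\mathcal F$, we have $x+sy\in\mathcal B$ for all sufficiently small $|s|$.

**Lemma C.1.** *Let $\mathcal X$ be a Euclidean space with norm $|\cdot|$ and orthonormal basis $e_1,\dots,e_n$, where $n\le D$. Let $Y$ be a linear map from $\mathcal X$ to symmetric matrices of any size. Suppose that $\Sigma=\sum_iY(e_i)^2$ satisfies*
$$\|\Sigma\|\le\sigma^2,\qquad\operatorname{tr}\Sigma\le\sigma^2D$$
*for some $\sigma>0$. Let $\mathcal B\subset\mathcal X$ be compact and convex, with $0\in\mathcal B$ and $|x|^2\le D$ on $\mathcal B$. Then there is $x\in\mathcal B$ such that $\|Y(x)\|\le1000\sigma$ and every subspace free at $x$ has dimension at most $D/10$.*

*Proof.* Replace $Y$ by $(Y\oplus-Y)/(50\sigma)$ and $\mathcal B$ by $\mathcal B/20$. Now each $Y(x)$ has a spectrum symmetric about zero, and
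$$\|\Sigma\|\le1/5,\qquad\operatorname{tr}\Sigma\le D/1250,\qquad|x|^2\le D/400\ \text{ on }\mathcal B.$$
It suffices to prove the conclusion with $\|Y(x)\|\le1$.

**Step 1: the potential.** For $\Omega\in\mathbb S^n$, put $S_\Omega(V)=\sum_{i,j}\Omega_{ij}Y(e_i)VY(e_j)$. When $\Omega\succeq0$, we can write
$$S_\Omega(V)=\sum_jY_jVY_j,\qquad Y_j=Y(\Omega^{1/2}e_j).$$
So this map is self-adjoint and preserves positive semidefiniteness. Minimize
$$\mathcal E(x,\Omega,Z)=\operatorname{tr}(Z-I)+\tfrac1{20}\operatorname{tr}(I-\Omega)-\tfrac14|x|^2$$
over $x\in\mathcal B$, $0\preceq\Omega\preceq I$ and $Z\succ0$, subject to
$$\mathcal R:=Y(x)+Z^{-1}+S_\Omega(Z)-I\preceq0.$$

At any feasible point $Y(x)\prec I$, so $\|Y(x)\|<1$. Moreover $Z\succeq(I-Y(x))^{-1}$. This implies $Z\succeq I/2$ and $\operatorname{tr}(Z-I)\ge\operatorname{tr}Y(x)=0$.

The point $(0,I,I+2\Sigma)$ is feasible, because
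$$(I+2\Sigma)^{-1}\preceq I-\tfrac{10}7\Sigma,\qquad S_I(I+2\Sigma)\preceq\tfrac75\Sigma.$$
Its value is at most $D/625$. The feasible sublevel sets are compact, so a minimizer $(x,\Omega,Z)$ exists. It satisfies
$$\dim\ker\Omega\le\operatorname{tr}(I-\Omega)\le20\Big(\frac D{625}+\frac D{1600}\Big)\le\frac D{20}. \tag{11}$$

**Step 2: first-order conditions.** Define the self-adjoint map $\mathcal H(V)=Z^{-1}VZ^{-1}-S_\Omega(V)$ on symmetric matrices. With $x$ fixed, consider the linearized problem of minimizing
$$\operatorname{tr}V-\tfrac1{20}\operatorname{tr}(\Omega'-\Omega)$$
over symmetric $V$ and $0\preceq\Omega'\preceq I$, subject to
$$\mathcal R-\mathcal H(V)+S_{\Omega'-\Omega}(Z)\preceq0.$$
The last constraint holds strictly at $(V,\Omega')=(Z/2,0)$.

The point $(0,\Omega)$ is optimal for this problem. Otherwise, some point with negative value would satisfy the constraint strictly. For small $s>0$, the triple $(x,\Omega+s(\Omega'-\Omega),Z+sV)$ would then be feasible in Step 1 and would have smaller $\mathcal E$.

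By Lagrange duality, there is $\rho\succeq0$ with $\langle\rho,\mathcal R\rangle=0$ such that $(0,\Omega)$ minimizes the Lagrangian. Varying $V$ gives $\mathcal H(\rho)=I$, that is,
$$\rho=Z\big(I+S_\Omega(\rho)\big)Z\succeq Z^2\succeq Z/2. \tag{12}$$
In particular $\rho\succ0$, and so $\mathcal R=0$.

Equip the space of all square matrices with the Euclidean norm $\|U\|_\rho=\|Z^{1/2}U\rho^{1/2}\|_F$. For $y\in\operatorname{range}\Omega$, the matrix $\Omega'=\Omega-syy^\top$ lies between $0$ and $I$ for small $s>0$. This variation gives
$$\|Y(y)\|_\rho^2=\operatorname{tr}\big(\rho Y(y)ZY(y)\big)\le|y|^2/20\qquad\text{for }y\in\operatorname{range}\Omega. \tag{13}$$

**Step 3: second-order conditions.** The map $\mathcal H$ is invertible. To see this, suppose that $\mathcal H(V)=0$ with $V\ne0$, and let $t>0$ be minimal with $\pm V\preceq t\rho$. Then
$$\pm V=\pm ZS_\Omega(V)Z\preceq t(\rho-Z^2),$$
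which contradicts minimality.

Let $\mathcal F$ be free at $x$, and let $y\in\mathcal F$. By the implicit function theorem, there is a smooth curve $Z(s)$ with $Z(0)=Z$ and
$$Y(x+sy)+Z(s)^{-1}+S_\Omega(Z(s))=I.$$
Put $U=Z^{-1}\dot Z(0)Z^{-1}$. Differentiating once and twice gives
$$\mathcal H(\dot Z(0))=Y(y),\qquad\mathcal H(\ddot Z(0))=2UZU.$$
Thus $U=U(y)$ is linear in $y$, and
$$Y(y)=U-\mathcal T(U),\qquad\text{where }\mathcal T(U):=S_\Omega(ZUZ). \tag{14}$$
Since $\mathcal H(\rho)=I$, we have $\operatorname{tr}\ddot Z(0)=\langle\rho,\mathcal H(\ddot Z(0))\rangle=2\|U\|_\rho^2$. The second derivative of $\mathcal E$ along the feasible curve $(x+sy,\Omega,Z(s))$ is nonnegative at $0$. Hence
$$\|U(y)\|_\rho^2\ge|y|^2/4\qquad\text{for }y\in\mathcal F. \tag{15}$$

**Step 4: $\mathcal T$ has few large singular values.** In the isometric coordinates $W=Z^{1/2}U\rho^{1/2}$, the map $\mathcal T$ becomes $W\mapsto\sum_jL_jWR_j$, where
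$$L_j=Z^{1/2}Y_jZ^{1/2},\qquad R_j=\rho^{-1/2}ZY_j\rho^{1/2}.$$
Let $\Gamma_L$ and $\Gamma_R$ be the Gram matrices of $(L_j)$ and $(R_j)$. The squared Hilbert–Schmidt norm of $\mathcal T$ is
$$\sum_{j,l}\langle L_j,L_l\rangle\langle R_j,R_l\rangle\le\|\Gamma_L\|\operatorname{tr}\Gamma_R.$$

For $z\in\mathbb R^n$ and $v=\Omega^{1/2}z$, relations (12) and (13) give
$$\Big\|\sum_jz_jL_j\Big\|_F^2=\operatorname{tr}\big(ZY(v)ZY(v)\big)\le2\|Y(v)\|_\rho^2\le|z|^2/10.$$
So $\|\Gamma_L\|\le1/10$. By (12) we also have $Z\rho^{-1}Z\preceq I$. Together with $I\preceq2Z$ and (13), this gives
$$\operatorname{tr}\Gamma_R=\sum_j\operatorname{tr}(Z\rho^{-1}Z\,Y_j\rho Y_j)\le\sum_j\operatorname{tr}(\rho Y_j^2)\le2\sum_j\|Y_j\|_\rho^2\le D/10.$$
The squared singular values of $\mathcal T$ therefore sum to at most $D/100$. At most $D/25$ singular values exceed $1/2$. Hence there is a subspace $\mathcal G$ of codimension at most $D/25$ on which $\|\mathcal T(U)\|_\rho\le\|U\|_\rho/2$.

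**Step 5: conclusion.** Suppose that $\dim\mathcal F>D/10$. By (11) and $D/20+D/25<D/10$, there is a nonzero $y\in\mathcal F\cap\operatorname{range}\Omega$ with $U(y)\in\mathcal G$. Then (15), (14) and (13) give
$$|y|^2/4\le\|U(y)\|_\rho^2\le4\|Y(y)\|_\rho^2\le|y|^2/5,$$
a contradiction. ∎

### C.2 The variance of one layer

We omit the index $k$ in this subsection.

**Lemma C.2.** *Let $A\in\mathbb R^{s\times d}$ and $P=A^\top A$, and let $(E_\alpha)$ be an orthonormal basis of $\mathbb S^s$. Then*
$$\sum_\alpha\Phi(A^\top E_\alpha A)^2\preceq\|\Psi(P)\|\,\Phi(P),$$
$$\sum_\alpha\Psi(A^\top E_\alpha A)^2\preceq t(P)\,\Psi(P),\qquad\sum_\alpha t(A^\top E_\alpha A)^2\le t(P)^2.$$

*Proof.* Let $a_j^\top$ be the rows of $A$, and put $F_j=F(a_j)$. The sum of $\Phi(A^\top EA)\Phi(A^\top EA)^\top$ over an orthonormal basis of $\mathbb R^{s\times s}$ does not depend on the basis, and it dominates the first sum in the statement. By (8), in the basis of matrix units it equals
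$$\sum_{j,l}F_jF_l^\top F_lF_j^\top=\sum_jF_j\Psi(P)F_j^\top\preceq\|\Psi(P)\|\,\Phi(P).$$
Replacing each $F_j$ by its transpose and using $\|\Phi(P)\|\le t(P)$ gives the second bound.

Finally, $t(A^\top EA)=\langle E,\Gamma\rangle$, where $\Gamma$ is the Gram matrix of $(F_j)$. The third bound follows from $\|\Gamma\|_F\le\operatorname{tr}\Gamma=t(P)$. ∎

### C.3 Rank reduction

Write $\tau=N_\lambda$. If $\tau\le\varepsilon$, then $\|RKR\|\le\varepsilon$ and we may freeze every layer. We therefore assume $\tau>\varepsilon\ge\varepsilon^2$.

Let $\Pi_k$ project onto the top $b_k=\min\{m_k,\lfloor\sqrt{\tau_k}/\varepsilon\rfloor\}$ eigenvectors of $T_k$, and put $w_k=\max\{\tau_k,\varepsilon^2\}$. Call a family of matrices $P_k\succeq0$ *$\eta$-accurate* if
$$\Big\|\sum_k\Phi_k(P_k-I)\Big\|\le\eta\varepsilon,\qquad\sum_kt_k(P_k)\le\tau,$$
and, for every $k$,
$$\|\Psi_k(P_k)\|\le(1+\eta)\varepsilon\sqrt{w_k},\qquad t_k(P_k)\le(1+\eta)w_k.$$
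By (9), the family $P_k=I$ is $0$-accurate. (If $b_k=m_k$, all three maps vanish in layer $k$.)

**Claim.** *Let $(P_k)$ be $\eta$-accurate with $\eta\le1$. Put*
$$s_k=\operatorname{rank}P_k,\qquad D=\sum_ks_k^2,\qquad\theta=\varepsilon\sqrt{D/(12\tau)}.$$
*If $\theta\ge3$, there is an $(\eta+2000/\sqrt\theta)$-accurate family whose squared ranks sum to at most $7D/8$.*

*Proof of the claim.* Abbreviate $\bar\Phi_k=\Phi_k(P_k)$, $\bar\Psi_k=\Psi_k(P_k)$ and $\bar t_k=t_k(P_k)$. Accuracy and (9) give $\sum_k\bar\Phi_k\preceq2I$.

**Step 1: choosing the layers.** Let $u_k=\max\{\bar t_k,\|\bar\Psi_k\|^2/\varepsilon^2\}$. If $\tau_k\ge\varepsilon^2$, then $u_k\le4\tau_k$. Otherwise $\|\bar\Psi_k\|\le\min\{2\varepsilon^2,\bar t_k\}$, and so $u_k\le2\bar t_k$. Hence $\sum_ku_k\le6\tau$.

Call layer $k$ *active* if $s_k\ge1$ and $s_k\ge\theta\sqrt{u_k}/\varepsilon$. The inactive layers contribute at most $6\theta^2\tau/\varepsilon^2=D/2$ to $D$. The active layers therefore contribute
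$$D_a\ge D/2=6\theta^2\tau/\varepsilon^2\ge54.$$
Each active layer satisfies
$$\frac{\|\bar\Psi_k\|}{s_k}\le\frac{\varepsilon^2}\theta,\qquad\frac{\bar t_k}{s_k}\le\frac{\varepsilon\sqrt{\bar t_k}}\theta\le\frac{2w_k}\theta. \tag{16}$$
In the rest of the proof of the claim, $k$ ranges over the active layers. The others are left unchanged.

**Step 2: applying Lemma C.1.** Factor $P_k=A_k^\top A_k$ with $A_k\in\mathbb R^{s_k\times d_k}$. Let $\mathcal X=\bigoplus_k\mathbb S^{s_k}$, with norm $|x|^2=\sum_ks_k\|X_k\|_F^2$ for $x=(X_k)$. Write $\Delta_k=A_k^\top X_kA_k$, and define
$$\mathcal B=\Big\{x:\ \|X_k\|\le1\text{ for all }k,\quad\sum_kt_k(\Delta_k)=0\Big\},$$
$$Y(x)=\frac{\sum_k\Phi_k(\Delta_k)}\varepsilon\ \oplus\ \bigoplus_k\frac{\Psi_k(\Delta_k)}{\varepsilon\sqrt{w_k}}\ \oplus\ \bigoplus_k\frac{t_k(\Delta_k)}{w_k}.$$
Then $\dim\mathcal X\le D_a$, and $|x|^2\le D_a$ on $\mathcal B$.

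The matrices $E_\alpha/\sqrt{s_k}$ form an orthonormal basis of $\mathcal X$. Lemma C.2 and (16) bound the diagonal blocks of $\Sigma$ as follows.

| Block | Upper bound | Norm at most | Trace at most |
|---|---|---|---|
| $\Phi$ | $\sum_k\frac{\lVert\bar\Psi_k\rVert}{s_k\varepsilon^2}\bar\Phi_k$ | $2/\theta$ | $\tau/\theta$ |
| $\Psi_k$ | $\frac{\bar t_k}{s_k\varepsilon^2w_k}\bar\Psi_k$ | $2/\theta$ | $2\bar t_k/(\theta\varepsilon^2)$ |
| $t_k$ | $\frac{\bar t_k^2}{s_kw_k^2}$ | $4/\theta$ | $2\bar t_k/(\theta\varepsilon^2)$ |

Thus $\|\Sigma\|\le4/\theta$ and $\operatorname{tr}\Sigma\le5\tau/(\theta\varepsilon^2)\le4D_a/\theta$. Lemma C.1 provides $x\in\mathcal B$ with $\|Y(x)\|\le2000/\sqrt\theta$, at which every free subspace has dimension at most $D_a/10$.

**Step 3: the ranks decrease.** Let $q_k$ be the number of eigenvalues of $X_k$ in $(-1,1)$, and let $\nu_k^\pm$ be the multiplicity of $\pm1$. Consider the symmetric perturbations that are supported on the eigenvectors counted by $q_k$ and satisfy the linear constraint in $\mathcal B$. They form a free subspace of dimension at least $\frac12\sum_kq_k^2-1$. Therefore
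$$\sum_kq_k^2\le D_a/5+2\le D_a/4.$$
By Cauchy–Schwarz, $\sum_ks_kq_k\le D_a/2$, and so $\sum_ks_k(\nu_k^++\nu_k^-)\ge D_a/2$. Replacing $x$ by $-x$ if necessary, we may assume
$$\sum_ks_k\nu_k^-\ge D_a/4\ge D/8.$$

Set $P_k'=A_k^\top(I+X_k)A_k\succeq0$. Its rank is $s_k-\nu_k^-$, and $(s_k-\nu_k^-)^2\le s_k^2-s_k\nu_k^-$. The sum of squared ranks thus drops by at least $D/8$. Since $P_k'-P_k=\Delta_k$, the bound on $\|Y(x)\|$ and the linear constraint give the stated accuracy. This proves the claim.

**Iteration.** Start from $P_k=I$, and apply the claim as long as $\theta\ge10^{10}$. Each round multiplies $\theta$ by at most $\sqrt{7/8}$. After any number of rounds, the accumulated value of $\eta$ is therefore at most
$$\frac{2000\cdot10^{-5}}{1-(7/8)^{1/4}}<1,$$
so the claim remains applicable. The process ends with a $1$-accurate family satisfying $\sum_ks_k^2\le12\cdot10^{20}\,\tau/\varepsilon^2$.

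Put $r_k=\max\{s_k,b_k\}$. Factor $P_k=A_k^\top A_k$ and $\Pi_k=B_kB_k^\top$, padding with zeros to size $r_k$. Since $\sum_kb_k^2\le\tau/\varepsilon^2$, the rank bound holds. By (10), the kernel is an $(\varepsilon,\lambda)$-match. ∎

## D Proofs of the lower bounds

Every matrix is the gradient of a weight-shared output $\sum_\omega\delta_\omega^\top Wh_\omega$, so we are free to specify the Jacobian directly.

### D.1 Proof of Theorem 4.4

Let $c_1=10^{-3}$, $c=c_1/4$ and $d=2\lfloor c_1\sqrt N/\varepsilon\rfloor$. For large $N$,
$$4\sqrt N\le d\le\frac{2c_1N}{\sqrt{\log N}},\qquad\varepsilon\ge\frac1d.$$
Let $V\in\mathbb R^{d^2\times N}$ have independent standard Gaussian entries. Take $J=(V^\top V)^{-1/2}V^\top$, viewed as the Jacobian of a $d\times d$ layer. We show that, with positive probability, no $M$ of the form (7) with $r\le d/2$ satisfies $\|JMJ^\top-I\|\le\varepsilon$.

**Step 1: two likely events.** With probability tending to one,
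$$\|V\|\le2d,\qquad\|V^\top(v\otimes u)\|_2\ge1\quad\text{for all unit }u,v\in\mathbb R^d. \tag{17}$$
The first inequality is the standard Gaussian norm bound. Suppose that it holds and that the second fails. Then $\|V^\top(v\otimes u)\|_2\le2$ for some pair in a fixed $1/(4d)$-net of the sphere. There are at most $(9d)^{2d}$ such pairs, and each has probability $\mathbb P(\chi_N^2\le4)\le(4e/N)^{N/2}$. The union bound tends to zero.

**Step 2: reduction to a finite family.** Assume (17), and suppose that such an $M$ exists. Then $\pm V^\top(M-I)V\preceq\varepsilon V^\top V$, so
$$\|V^\top(M-I)V\|\le4\varepsilon d^2.$$
The matrix $M$ is a nonnegative combination of projections onto unit product vectors. By (17),
$$\operatorname{tr}M\le\operatorname{tr}(V^\top MV)\le8Nd^2\le d^4.$$
After rescaling within each Kronecker product, all four factors of $M$ have trace at most $d^2$.

The quadruples satisfying these trace, rank and positivity constraints lie in a ball of radius $2d^2$ in $\mathbb R^{4d^2}$. On this set, $M$ is a $2d^2$-Lipschitz function of the quadruple in operator norm. Fix a $1/(2d^3)$-net inside the set, of size at most
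$$(1+8d^5)^{4d^2}\le\exp(24d^2\log d)\le\exp(96c_1^2N^2).$$
Some net point $M'$ has $\|M-M'\|\le1/d\le\varepsilon$. It therefore satisfies
$$\|V^\top(M'-I)V\|\le8\varepsilon d^2. \tag{18}$$

**Step 3: each net point is unlikely to satisfy (18).** Fix $M'$, and put $E=I-M'$ and $D=d^2/4$. The kernel of $M'$ contains $\ker P\otimes\ker Q$, where $P$ and $Q$ are its two low-rank factors. So $E^2$ dominates an orthogonal projection of rank $D$.

Let $h=2\lfloor N/4\rfloor\ge N/3$, and let $V_1,V_2$ be disjoint blocks of $h$ columns of $V$. Since $\varepsilon^2d^2\le12c_1^2h$, event (18) implies
$$\|V_1^\top EV_2\|_F^2\le64h\varepsilon^2d^4\le\kappa h^2D,\qquad\kappa=3072c_1^2.$$
For $s>0$, integrating over $V_2$ gives
$$\mathbb E\,e^{-s\|V_1^\top EV_2\|_F^2}=\mathbb E\det(I+2sV_1^\top E^2V_1)^{-h/2}\le(2s)^{-h^2/2}\,\mathbb E(\det\mathcal W)^{-h/2},$$
where $\mathcal W$ is an $h\times h$ Wishart matrix with $D$ degrees of freedom.

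By Bartlett's decomposition, $\det\mathcal W$ is a product of independent $\chi^2_\nu$ variables with $\nu=D,\dots,D-h+1$. Since $2h\le N\le D/4$, each of them satisfies
$$\mathbb E(\chi_\nu^2)^{-h/2}=\prod_{j=1}^{h/2}(\nu-2j)^{-1}\le(D/2)^{-h/2}.$$
The Laplace transform is thus at most $(sD)^{-h^2/2}$. Markov's inequality with $s=1/(2\kappa D)$ bounds the probability of (18) by
$$(2e\kappa)^{h^2/2}\le e^{-h^2}\le e^{-N^2/9}.$$

The union bound over the net tends to zero. For some $V$, every admissible $M$ therefore has $r>d/2$, which gives $r\ge c_1\sqrt N/\varepsilon$. ∎

### D.2 Proof of Theorem 4.5

Let $q=N/3$, and let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$. Take the orthonormal gradients
$$e_0e_j^\top,\qquad e_je_0^\top,\qquad e_je_j^\top,\qquad j=1,\dots,q.$$

**(i)** Take $B=(e_0\ \ 0)$, and let $A$ have rows $e_0^\top$ and $\sum_{j\ge1}e_j^\top$. The kernel $\hat K$ is the Gram matrix of the features $\big(e_0^\top G,\ (I-e_0e_0^\top)GA^\top\big)$. For the three families, these features are
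$$\big(e_j^\top,\,0\big),\qquad\big(0,\,(e_j\ \ 0)\big),\qquad\big(0,\,(0\ \ e_j)\big).$$
They are orthonormal, so $\hat K=I$.

**(ii)** Let $P_*$ and $Q_*$ be the submatrices of $P$ and $Q$ on the indices $1,\dots,q$. The diagonal block of $\hat K$ for the first family dominates $P_*$, and the block for the second family dominates $Q_*$. Both matrices thus have norm at most $\lambda_{\max}(\hat K)$ and rank at most $r$.

The diagonal entries of $\hat K$ for the third family are at most $P_{jj}+Q_{jj}$. Summing over $j$ gives
$$q\,\lambda_{\min}(\hat K)\le\operatorname{tr}P_*+\operatorname{tr}Q_*\le2r\,\lambda_{\max}(\hat K).$$
If $r\le N/24$, then $\lambda_{\min}(\hat K)\le\lambda_{\max}(\hat K)/4$, so $\hat K$ has an eigenvalue $\mu\notin(1/2,2)$. Choose $y-f_0$ to be a corresponding eigenvector. The conclusion follows from $|e^{-\mu}-e^{-1}|>1/5$. ∎

## E Proof of Theorem 5.1

We use the following bound [26, Section 4.1]. A centered $n_1\times n_2$ matrix $\mathsf Z$ with jointly Gaussian entries satisfies
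$$\mathbb E\|\mathsf Z\|^2\le2\big(1+\log(n_1+n_2)\big)\max\big\{\|\mathbb E\mathsf Z\mathsf Z^\top\|,\ \|\mathbb E\mathsf Z^\top\mathsf Z\|\big\}. \tag{19}$$
In each application below, $n_1+n_2\le(N+\sum_km_k)^2$, so the prefactor is at most $\Lambda$.

Layers with $r_k=m_k$ or $\tau_k=0$ contribute nothing to (10), and we omit them. For the other layers, (9) gives
$$\|\Psi_k(I)\|\le\delta^2r_k,\qquad\|\Phi_k(I)\|\le\tau_k\le\delta^2r_k^2.$$

Let $a_{k,s}^\top$ be the rows of $A_k$, and put $P_k=A_k^\top A_k$. Form $\mathsf X$ by placing all the blocks $F_k(a_{k,s})$ side by side. Let $\mathsf Y$ be block diagonal, with $k$th block obtained by stacking the matrices $r_k^{-1/2}F_k(a_{k,s})$ vertically. By (8),
$$\mathsf X\mathsf X^\top=\sum_k\Phi_k(P_k),\qquad\|\mathsf Y\|^2=\max_k\frac{\|\Psi_k(P_k)\|}{r_k}.$$
Independence of the rows gives
$$\mathbb E\mathsf X\mathsf X^\top=\sum_k\Phi_k(I)\preceq I,\qquad\mathbb E\mathsf X^\top\mathsf X=\bigoplus_{k,s}\frac{\Psi_k(I)}{r_k}\preceq\delta^2I,$$
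$$\mathbb E\mathsf Y\mathsf Y^\top=\bigoplus_{k,s}\frac{\Phi_k(I)}{r_k^2}\preceq\delta^2I,\qquad\mathbb E\mathsf Y^\top\mathsf Y=\bigoplus_k\frac{\Psi_k(I)}{r_k}\preceq\delta^2I.$$
By (19), $\mathbb E\|\mathsf X\|^2\le\Lambda$ and $\mathbb E\|\mathsf Y\|^2\le\Lambda\delta^2$.

Let $\mathsf X'$ be an independent copy of $\mathsf X$, and put $\mathsf W=\mathsf X\mathsf X'^\top$. The matrices $(\mathsf X\pm\mathsf X')/\sqrt2$ are again two independent copies of $\mathsf X$. Hence (10) and Jensen's inequality give
$$\mathbb E\|R(\hat K-K)R\|\le\mathbb E\|\mathsf X\mathsf X^\top-\mathsf X'\mathsf X'^\top\|\le2\,\mathbb E\|\mathsf W\|.$$

Conditionally on the matrices $A_k$, the matrix $\mathsf W$ is centered and Gaussian. Its conditional second moments satisfy
$$\mathbb E\mathsf W\mathsf W^\top\preceq\delta^2\mathsf X\mathsf X^\top,\qquad\mathbb E\mathsf W^\top\mathsf W=\sum_k\frac1{r_k}\sum_{j=1}^{d_k}F_k(e_j)\Psi_k(P_k)F_k(e_j)^\top\preceq\|\mathsf Y\|^2I.$$
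Applying (19) conditionally and then averaging, we obtain
$$\mathbb E\|\mathsf W\|^2\le\Lambda\big(\delta^2\,\mathbb E\|\mathsf X\|^2+\mathbb E\|\mathsf Y\|^2\big)\le2\Lambda^2\delta^2.$$
The expected error is therefore at most $2\sqrt2\,\Lambda\delta\le3\Lambda\delta$. The probability statement follows from Markov's inequality. ∎
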